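\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\hL}{\hat{L}}
\newcommand{\bL}{\overline{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Persistent Rates for Learning with a Smooth Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $H$-smooth loss and a class with Rademacher complexity $\sqrt{R/n}$ and best risk $L^*$, the leading term $\sqrt{HL^*R/n}$ of the optimistic rate is tight at each sample size $n$. We show that on a fixed distribution it can be improved at most sample sizes by a factor of $\log n$, and by no more. For every smooth convex loss and every such class, one learning rule has excess risks $\eps_n$ with $\sum_{n=N}^{N^2}(\eps_n)_+/\sqrt n\le C\sqrt{HL^*R}+o(1)$ on all distributions. Conversely, up to a constant factor, every non-increasing curve obeying this bound can be forced on every rule, at all large $n$, by a suitable class and the squared loss. One such curve is $\sqrt{L^*R/n}/\log n$. The improvement extends to non-convex smooth losses. It is impossible for the absolute loss, and for any rule that stays inside the class, including empirical risk minimization.
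\end{abstract}

\section{Introduction}

Consider learning from an i.i.d.\ sample with a non-negative loss $\phi(t,y)$, where the risk $L(h)=\E\,\phi(h(X),Y)$ is compared with the best risk $L^*=\inf_{h\in\cH}L(h)$ in a class $\cH$. A learning rule maps a sample of each size $n$ to a predictor $\hat h_n$, which need not belong to $\cH$. Its \emph{learning curve} on a distribution is the sequence
$$\eps_n=\E L(\hat h_n)-L^* .$$

Suppose that $\phi$ is $H$-smooth, meaning that its derivative in $t$ is $H$-Lipschitz, and that the worst-case Rademacher complexity of $\cH$ is at most $\sqrt{R/n}$. Srebro, Sridharan and Tewari \cite{SST} proved that empirical risk minimization (ERM) then attains the optimistic rate
\begin{equation}\label{eq:sst}
\eps_n=\tO\left(\frac{HR}{n}+\sqrt{\frac{HL^*R}{n}}\right).
\end{equation}
They also showed that the second term is needed even for the squared loss. When $L^*$ is a constant, smooth and merely Lipschitz losses therefore have the same worst-case rate $1/\sqrt n$.

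Their hard distribution has dimension $\sqrt{n/L^*}$, so it is chosen after the sample size, and it becomes easy when more data arrive. This leaves two questions. Can a single distribution keep the learner at the rate \eqref{eq:sst} as $n$ grows? If not, which learning curves can it impose?

Call a non-negative sequence $a=(a_n)$ \emph{persistent} for $(\cH,\phi)$ at noise level $\bL$ if, for every learning rule, there is one distribution with $L^*\le\bL$ on which $\eps_n\ge a_n$ for \emph{all} sufficiently large $n$. We show that persistence is governed by
$$\area(a)=\limsup_{N\to\infty}\ \sum_{n=N}^{N^2}\frac{a_n}{\sqrt n}.$$
Up to absolute constants, a non-increasing sequence is persistent for some class of complexity $\sqrt{R/n}$ and some $H$-smooth convex loss exactly when
\begin{equation}\label{eq:main}
\area(a)\lesssim\sqrt{H\bL R}.
\end{equation}
The sequence $1/\sqrt n$ has infinite area, so the rate \eqref{eq:sst} never persists. The sequence $1/(\sqrt n\log n)$ has area $\log 2$, so it is the critical rate.

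Section~\ref{sec:upper} proves that \eqref{eq:main} is necessary, by giving a rule that obeys it on every distribution. No assumption is made on the class beyond its Rademacher complexity, and the model may be misspecified. Section~\ref{sec:lower} proves that \eqref{eq:main} is sufficient. It uses secret sharing to combine infinitely many hard problems without adding up their Rademacher complexities.

The same construction shows that the full rate $\sqrt{R/n}$ does persist for the absolute loss. Smoothness thus helps even at a constant noise level, although minimax rates do not show it. The full rate also persists for the squared loss if the rule must stay in the class, even a convex one. So the leading term of \eqref{eq:sst} is, up to its logarithms, a true learning curve of ERM, and a better rule escapes it.

\section{The Area under the Learning Curve}\label{sec:upper}

As in \cite{SST}, we use the worst-case Rademacher complexity
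$$\Rad_n(\cH)=\sup_{x_1,\dots,x_n}\E_\sigma\sup_{h\in\cH}\frac1n\Big|\sum_{i=1}^n\sigma_ih(x_i)\Big| .$$
We say that a class has \emph{complexity $r$} if $\Rad_n\le r/\sqrt n$ for all $n\ge1$. Its functions are then bounded by $r$ (take $n=1$). Complexity is preserved by convex hulls and is subadditive under sums of classes. It at most doubles under composition with $1$-Lipschitz maps that vanish at zero, even if the map depends on the point. Throughout, $C$ and $c$ are positive absolute constants, $P$ and $P_n$ are true and empirical expectations, and $\clip_r$ is the projection onto $[-r,r]$. We assume $L^*<\infty$ and the usual measurability conditions.

A heuristic calculation explains why an area should appear. Pretend that the empirical risk is $\hL_n(h)=L(h)-X(h)/\sqrt n$ for a centered process $X$ that does not depend on $n$, and set
$$M(s)=\E\max_h\big[X(h)-s(L(h)-L^*)\big].$$
At $s=\sqrt n$ the maximizer is the ERM, so $M'(\sqrt n)=-\eps_n$. Integrating gives $\int\eps_n\,d\sqrt n\le\E\max_hX(h)$. The quantity that usually bounds $\sqrt n\,\eps_n$ at one sample size would then bound its sum over all dyadic sample sizes.

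The real empirical process does depend on $n$, and Section~\ref{sec:lower} shows that this conclusion is false for ERM. We will see that it is nearly true on a sufficiently coarse net of $\cH$. Smoothness is what allows us to pay for the net.

\begin{theorem}\label{thm:upper}
Let $\cH$ have complexity $\sqrt R$. Let $\phi$ be non-negative and $H$-smooth on $\mathbb R$, with $|\phi'(t,y)|\le D$ for $|t|\le2\sqrt R$. There is a learning rule such that, for every distribution and every $N\ge1$,
$$\sum_{n=N}^{N^2}\frac{(\eps_n)_+}{\sqrt n}\le C\kappa\sqrt R+C\big(D\sqrt R+HR\big)N^{-1/36},$$
where $\kappa=\sqrt{HL^*}$ if $\phi$ is convex in $t$, and $\kappa=D$ in general. The rule does not use $L^*$.
\end{theorem}

Markov's inequality gives the following consequence.

\begin{corollary}\label{cor:upper}
Let $\phi$ also be convex. Every sequence that is persistent at level $\bL$ has $\area(a)\le C\sqrt{H\bL R}$. Moreover, on any distribution with $L^*>0$, for all large $N$ and all $B\ge1$, the rule satisfies
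$$\eps_n\le\frac{B}{\log n}\sqrt{\frac{HL^*R}{n}}$$
for all but a $C/B$ fraction of $n\in[N,N^2]$, where $n$ has weight proportional to $1/n$.
\end{corollary}

To prove Theorem~\ref{thm:upper}, rescale the predictions so that $R=1$, and then rescale the loss so that $D+H=1$. Replace $\cH$ by its convex hull, which can only lower $L^*$. The rule works in stages, each with a parameter $m$, and in the proofs $\tO$ hides only absolute constants and powers of $\log m$. A stage uses two classes.
\begin{itemize}
\item The \emph{net} $\cG\subseteq\cH$ is a maximal $2^{-K}$-separated set in the sup norm on a pilot sample of size $m$, where $K=\lceil\frac38\log_2m\rceil$. We write $L_\cG=\min_{g\in\cG}L(g)$.
\item The \emph{extrapolated class} is $\cK=\conv\{h+\clip_1(\tau(h-g)):h,g\in\cH\}$, where $\tau=m^{1/16}$. It contains $\cH$, takes values in $[-2,2]$, and has complexity $5\tau$.
\end{itemize}
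The net is much coarser than $1/\sqrt n$, so its approximation error may be too large. The next lemma says that in this case a far larger gain is available outside $\cH$.

\begin{lemma}\label{lem:extra}
Let $\alpha=(L^*-\inf_{\cK}L)/\tau\ge0$. Then $\E L_\cG-L^*\le\alpha+Cm^{-11/16}$.
\end{lemma}
\begin{proof}
For $h,g\in\cH$, put $u=h-g$ and $v=\clip_1(\tau u)$. Note that $|v-\tau u|\le\tau^2u^2$. Suppressing $x$ and $y$, smoothness and $|\phi'(h)|\le1$ give
$$\phi(g)-\phi(h)\le-\phi'(h)u+\tfrac12u^2,\qquad \phi(h+v)-\phi(h)\le\tau\phi'(h)u+\tfrac32\tau^2u^2 .$$
Divide the second inequality by $\tau$, add the first, and take expectations:
$$L(g)-L(h)\le\frac{L(h)-\inf_\cK L}{\tau}+2\tau Pu^2 .$$
Choose $g\in\cG$ within $2^{-K}$ of $h$ on the pilot sample. Lemma~\ref{lem:norm}, applied to $\cH-\cH$, gives $\E Pu^2\le Cm^{-3/4}$. Now let $L(h)\downarrow L^*$.
\end{proof}

We also need a bound for ERM at a single sample size with no logarithm in the leading term. It is proved in Appendix~\ref{app:tools}.

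\begin{lemma}\label{lem:erm}
Let $\cF\supseteq\cH$ be a convex class of complexity $r\ge1$ with values in $[-2,2]$. Let $n\ge2$, and let $\hat f$ minimize $\hL_n$ over $\cF$ to within $1/n$. Then
$$\inf_\cF L-\E\inf_\cF\hL_n\le\frac{Cr\kappa}{\sqrt n},\qquad \E L(\hat f)-\inf_\cF L\le\frac{Cr\kappa}{\sqrt n}+\frac{Cr^2\log^3n}{n}.$$
\end{lemma}

Let $\hat g_n$ be the ERM over $\cG$ on $n$ examples independent of the pilot sample. Define the normalized optimism of its training error as
$$\Phi_n=\sqrt n\;\E\big[L_\cG-\hL_n(\hat g_n)\big]\ge0 .$$
Our key lemma is the rigorous form of the heuristic above. Any excess risk on the net is paid for by a decrease in $\Phi$.

\begin{lemma}\label{lem:key}
For $m\le n\le m^2$,
$$\sqrt n\;\E\big[L(\hat g_{4n})-L_\cG\big]\le\Phi_n-\Phi_{4n}+\tO(m^{-1/24}).$$
\end{lemma}
\textit{Proof outline.} The full proof is in Appendix~\ref{app:key}. It has three steps.
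\begin{enumerate}
\item The claim reduces to comparing the expected maxima of a shifted empirical process at sample sizes $n$ and $4n$. A constant factor would destroy the telescoping, so the error must be additive.
\item We arrange the net in a tree and clip the increments along its edges, at negligible cost.
\item We replace the maximum by nested soft maxima, with a different temperature at each depth, and exchange one example for four at a time.
\end{enumerate}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $m$ be a power of $4$. We first describe and analyze one stage, which serves the powers $n$ of $4$ in $(m,m^{9/8}]$. It uses the pilot sample and two further samples of size $n$. On the first of these, compute $\hat g_n$ and a $1/n$-approximate ERM $\hat k_n$ over $\cK$. Output $\hat k_n$ if its empirical risk on the second is below that of $\hat g_n$ by more than $\sqrt{\tau/n}$. Otherwise output $\hat g_n$. Let $e_n$ be the expected excess risk of the output.

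The two losses differ pointwise by at most $3$. By Hoeffding's inequality, their mean difference is estimated to within $\sqrt{\tau/n}$, except with probability $2e^{-\tau/18}$. Hence
\begin{equation}\label{eq:select}
e_n\le\min\Big\{\E L(\hat g_n),\ \E L(\hat k_n)+2\sqrt{\tau/n}\Big\}-L^*+6e^{-\tau/18}.
\end{equation}
Lemma~\ref{lem:erm}, applied to $\cK$, gives
$$\E L(\hat k_n)+2\sqrt{\tau/n}-L^*\le\tau\Big(\frac{\rho}{\sqrt n}-\alpha\Big),\qquad\text{where }\rho=C(\kappa+m^{-1/32}).$$
Thus $e_n\le6e^{-\tau/18}$ whenever $\alpha\sqrt n\ge\rho$.

Let $I$ be the set of remaining $n$ in the stage, and suppose it is not empty. Then $\alpha\sqrt m<\rho$, and $\sum_{n\in I}\alpha\sqrt n\le2\rho$ because the sum is geometric. By Lemmas~\ref{lem:extra} and~\ref{lem:erm},
$$\Phi_m\le\sqrt m\,(\E L_\cG-L^*)+\sqrt m\,\big(L^*-\E\inf_\cH\hL_m\big)\le C\rho .$$
Summing Lemma~\ref{lem:key} over the stage, and using $\sqrt n\le m^{9/16}$, we get
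$$\sum_{n\in I}\sqrt n\,\big(\E L(\hat g_n)-L^*\big)\le\sum_{n\in I}\sqrt n\,\big(\alpha+Cm^{-11/16}\big)+2\Phi_m+\tO(m^{-1/24})\le C\rho .$$
The terms on the left are non-negative. Together with \eqref{eq:select}, this shows that over the whole stage
\begin{equation}\label{eq:stage}
\sum_n\sqrt n\,(e_n)_+\le C(\kappa+m^{-1/32}).
\end{equation}

It remains to assemble the stages. Let $J_0=8$ and $J_{i+1}=\lfloor9J_i/8\rfloor\ge17J_i/16$. Given $n'$ examples, let $n=4^j$ satisfy $3n\le n'<12n$. If $j\le8$, output zero. Otherwise use the stage $m=4^{J_i}$ with $J_i<j\le J_{i+1}$. The sizes $n'$ that correspond to one $n$ satisfy $\sum1/\sqrt{n'}\le6\sqrt n$. The interval $[N,N^2]$ meets a bounded number of stages, each with $m\ge(N/12)^{8/9}$. The finitely many sizes with $j\le8$ have excess risk at most $1$ and occur only for bounded $N$. Summing \eqref{eq:stage} and undoing the rescaling proves the theorem.
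\end{proof}

\subsection{Related Results}

\paragraph{Individual Lower Bounds}
Lower bounds for a fixed distribution were developed by Antos and Lugosi \cite{AL}; see \cite[Chapter~3]{GKKW} for regression and \cite{CD} for kernel least squares. These bounds are required to hold for infinitely many $n$. They can therefore be proved along a very sparse sequence of sample sizes, and they typically come arbitrarily close to the minimax rate. Persistence concerns all large $n$, and Corollary~\ref{cor:upper} shows that it has a different answer.

\paragraph{Universal Rates}
An estimator can beat a nonparametric minimax rate by a vanishing factor at every fixed parameter \cite{BLZ}. In the theory of universal learning \cite{BHMVY}, the rate $o(n^{-1/2})$ is one of the basic cases for agnostic classification \cite{HX,HM}. Theorem~\ref{thm:upper} instead quantifies the gain, uniformly over distributions. A summability criterion also describes the time-uniform guarantees of stochastic gradient descent \cite{LCW}, but that result concerns the overhead of one algorithm. We know of no earlier characterization of the curves that are unavoidable at all sample sizes for a smooth loss.

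\paragraph{Area Identities and Gaussian Approximation}
For squared error in the Gaussian additive model, the heuristic calculation above is an exact identity, which Zadik \cite{Zadik} uses in a proof of the majorizing measure theorem. Combining a soft maximum with Lindeberg's method is due to Chatterjee \cite{Chatterjee}; see also \cite{CCK}. Our net has logarithmic size up to about $m^{3/4}$, which is too large for that argument with one temperature. Using one temperature per scale is reminiscent of chained exponential weights \cite{GG}.

\paragraph{Nets and Improper Rules}
Rakhlin, Sridharan and Tsybakov \cite{RST} showed that estimators based only on an empirical net can be suboptimal under misspecification. Stepping outside the class to exploit curvature is familiar from aggregation \cite{Audibert}. Lemma~\ref{lem:extra} uses an upper bound on curvature instead of a lower bound, and it steps outside the convex hull.

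\section{Which Rates Can Persist}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} gives the only constraint on a learning curve, and that it needs both smoothness and the freedom to leave the class. Table~\ref{tab} summarizes the picture. The squared loss is $\frac12(t-y)^2$, for which $H=1$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Setting & Worst case at a given $n$ & Persistent curves\\ \hline
$D$-Lipschitz loss & $D\sqrt{R/n}$ & $a_n\lesssim D\sqrt{R/n}$\\ \hline
$H$-smooth convex loss, output in $\conv\cH$ & $\sqrt{HL^*R/n}$ & $a_n\lesssim\sqrt{HL^*R/n}$\\ \hline
$H$-smooth convex loss, any output & $\sqrt{HL^*R/n}$ & $\area(a)\lesssim\sqrt{HL^*R}$\\ \hline
\end{tabular}
\caption{Excess risk for large $n$ and fixed $L^*>0$, up to absolute constants, over all classes of complexity $\sqrt R$.}\label{tab}
\end{table}

\begin{theorem}\label{thm:lower}
Let $R,\bL>0$, and let $a$ be non-negative and non-increasing with $\area(a)\le c\sqrt{\bL R}$. There is a class of complexity $\sqrt R$ for which $a$ is persistent at level $\bL$, with the squared loss and bounded labels. The hard distributions have their regression function in the class.
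\end{theorem}

\begin{theorem}\label{thm:full}
Let $R,\bL>0$.
\begin{enumerate}
\item[(a)] For the absolute loss, there is a class of complexity $\sqrt R$ for which $c\sqrt{R/n}$ is persistent at level $0$.
\item[(b)] For the squared loss, there is a convex class of complexity $\sqrt R$ with the following property. For every rule with outputs in the class, some distribution with $L^*=\bL$ has $\eps_n\ge c\sqrt{\bL R/n}$ for all large $n$.
\end{enumerate}
\end{theorem}

The natural attempt is to add together one hard problem for each scale of $n$, but then the complexities add up too. To prevent this, we place in every input a share of the coarse part of the target, using Shamir's secret sharing \cite{Shamir}. A hypothesis switches on its much finer parts only at inputs where it matches the share. A small sample learns nothing from the shares. On a sample large enough for the fine parts to matter, matching many shares fixes the coarse part, so a hypothesis cannot fit random signs at both scales.

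\textbf{The construction.}
Let $\Omega$ be the ring of $2$-adic integers with its Haar probability measure. We use only that $\Omega$ is an integral domain, that the measure is translation invariant, and that residues modulo any power of two are uniform.

For $\gamma>0$ and a power of two $d\ge2$, the \emph{level} $(\gamma,d)$ is the class of functions $s\mapsto\gamma\,\omega(s\bmod d)$ on $\Omega$, with $\omega\in\{\pm1\}^d$. By Cauchy--Schwarz it has complexity $\gamma\sqrt d$. A \emph{block} is a sum of finitely many levels, with the empty sum being $\{0\}$. Take blocks $\cF_1,\cF_2,\dots$ and integers $k_b\ge4^b$ such that
\begin{equation}\label{eq:cond}
\cF_b\text{ has complexity }1,\qquad \sum_{i\ge b+3}\|\cF_i\|_\infty\le k_b^{-1/2}\qquad\text{for all }b,
\end{equation}
where $\|\cF\|_\infty=\sup_{f\in\cF}\|f\|_\infty$.

A \emph{key} for block $b$ is a polynomial $p$ over $\Omega$ of degree at most $k_b$. The lowest binary digits of its coefficient of $s^{k_b}$ specify all the signs in the block, and so a function $f_p\in\cF_b$. Inputs are sequences $x=(s,v_1,v_2,\dots)$ of elements of $\Omega$. For a sequence of keys $\theta=(p_1,p_2,\dots)$, define
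$$h_\theta(x)=\sum_{b\ge1}f_{p_b}(s)\prod_{i<b,\ i\equiv b\ (\mathrm{mod}\ 3)}\ind\{v_i=p_i(s)\}.$$

\begin{lemma}\label{lem:splice}
Under \eqref{eq:cond}, the class $\{h_\theta\}$ has complexity $C_0$, an absolute constant.
\end{lemma}
The proof is in Appendix~\ref{app:splice}.

The input distribution for $\theta$ is that of $x_\theta(s)=(s,p_1(s),p_2(s),\dots)$ with $s$ uniform. On these inputs $h_\theta=\sum_bf_{p_b}(s)$. We draw $\theta$ with independent uniform coefficients.

\begin{lemma}\label{lem:decode}
Let $(\gamma,d)$ be a level of block $b$, and let $n+d\le k_b$. Suppose that either
\begin{enumerate}
\item[(i)] $y=h_\theta(x)$ and $n\le d/2$, or
\item[(ii)] $y\in\{\pm\nu\}$ has conditional mean $h_\theta(x)$, all $|h_\theta|\le\nu/2$, and $32n\gamma^2\le d\nu^2$.
\end{enumerate}
Then for any learning rule, the event $P\{|\hat h_n-h_\theta|\ge\gamma\}\le1/32$ has probability at most $2e^{-d/64}$ over $\theta$ and the sample.
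\end{lemma}
\begin{proof}
The values of $p_b$ at any $r\le k_b$ fixed points $s_1,\dots,s_r$ are independent of its top coefficient. Indeed, for any $z\in\Omega$, adding $z\,s^{k_b-r}\prod_i(s-s_i)$ preserves both the law of $p_b$ and these values, while shifting the top coefficient by $z$.

For each residue $u$ modulo $d$, draw a fresh uniform point $s'_u$ with that residue. Condition on the $n$ sample points and the $d$ fresh points, on the values of $p_b$ there, on all other keys, and on the signs of the other levels of block $b$. This fixes all the inputs, and the signs $\omega$ of our level remain uniform. Guess $\omega(u)$ by subtracting the contribution of the other levels from $\hat h_n(x_\theta(s'_u))$ and taking the sign. A wrong guess implies $|\hat h_n-h_\theta|\ge\gamma$ at that input.

For at least $d/2$ residues $u$, the two possible laws of the labels with residue $u$ are within $1/2$ in total variation. In case (i), take residues that do not occur in the sample. In case (ii), take residues that occur at most $2n/d$ times. Each label contributes at most $16\gamma^2/(3\nu^2)$ to the Kullback--Leibler divergence, so the total is at most $1/3$ and Pinsker's inequality applies.

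For these residues the two laws can be written as $\frac12Q+\frac12Q_\pm$, with a common component $Q$. When the labels come from $Q$, they are independent of $\omega(u)$. The number of wrong guesses therefore dominates a $\mathrm{Binomial}(d/2,1/4)$ variable, which is at most $d/16$ with probability at most $e^{-d/64}$.

On the event in the lemma, the expected number of wrong guesses over the fresh points is at most $d/32$. It is then at most $d/16$ with conditional probability at least $1/2$. Comparing the two bounds proves the claim.
\end{proof}

Suppose that every large $n$ has a level $(\gamma(n),d(n))$ to which Lemma~\ref{lem:decode} applies, with $d(n)\ge n^{1/3}$. The set of $\theta$ for which the event of the lemma has conditional probability at least $1/2$ has measure at most $4e^{-d(n)/64}$, which is summable. By Borel--Cantelli, for almost every $\theta$,
\begin{equation}\label{eq:all}
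\E\,P|\hat h_n-h_\theta|^q\ge\gamma(n)^q/64\qquad\text{for $q=1,2$ and all large $n$.}
\end{equation}

\textbf{Smooth loss, any rule (proof of Theorem~\ref{thm:lower}).}
Rescale predictions and labels so that $R=C_0^2$, and put $\nu=\sqrt{2\bL}$. For a small enough $c$ we have $\area(a)\le2^{-13}\nu$. Replace $a_n$ by $a_n+n^{-3/5}$, which does not change the area. Let $\gamma_j^2=128\,a_{4^j}$, and let $d_j$ be the least power of two that is at least $32\cdot4^{j+1}\gamma_j^2/\nu^2$. For large $j$ we have $d_j\ge4^{(j+1)/3}$ and, by monotonicity,
\begin{equation}\label{eq:level}
\gamma_j\sqrt{d_j}\le\frac{2^{11}}{\nu}\,2^ja_{4^j}\le\frac{2^{12}}{\nu}\sum_{4^{j-1}<n\le4^j}\frac{a_n}{\sqrt n}.
\end{equation}
In particular $\gamma_j=O(2^{-j/2})$ and $d_j=O(2^j)$, with constants depending on $\nu$.

Let $N_b=4^{2^b}$ and $k_b=16N_b^2$. For $b\ge b_0$, let block $b$ consist of the levels with $N_b<4^j\le N_b^2$, and let the earlier blocks be empty. If $b_0$ is large, \eqref{eq:level} shows that each block has complexity $1$. The levels in blocks $b+3,b+4,\dots$ have $4^j>N_b^8$, so their amplitudes sum to $O(N_b^{-2})$, while $k_b^{-1/2}=1/(4N_b)$. For large $b_0$, therefore, \eqref{eq:cond} holds and $|h_\theta|\le\nu/2$.

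Use the labels of case (ii). Then $h_\theta$ is the regression function and $L^*\le\nu^2/2=\bL$. For large $j$, Lemma~\ref{lem:decode} applies to level $j$ whenever $4^j\le n<4^{j+1}$. By \eqref{eq:all}, for almost every $\theta$ and all large $n$,
$$\eps_n=\tfrac12\E\,P(\hat h_n-h_\theta)^2\ge\gamma_j^2/128=a_{4^j}\ge a_n .$$
This proves Theorem~\ref{thm:lower}. \qed

\textbf{Non-smooth loss (proof of Theorem~\ref{thm:full}(a)).}
Let block $b$ be the single level $(2^{-b},4^b)$, with $k_b=2\cdot4^b$. Then \eqref{eq:cond} holds and $|h_\theta|\le1$. Use the labels of case (i), so that $L^*=0$. Given $n$, take the least $b$ with $4^b\ge2n$. By \eqref{eq:all}, for almost every $\theta$ we have $\eps_n\ge2^{-b}/64\ge1/(64\sqrt{8n})$ for all large $n$. Scaling by $\sqrt R/C_0$ finishes the proof. \qed

\textbf{Smooth loss, rules inside the class (proof of Theorem~\ref{thm:full}(b)).}
Treat an example $(x,y)$ of the preceding unscaled problem, with $|y|\le1$, as a new input. Give it the constant label $-\nu$, where $\nu=\sqrt{2\bL}$. With $\lambda=\sqrt R/(2C_0+1)$, the class
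$$\cH'=\conv\{(x,y)\mapsto\lambda|h_\theta(x)-y|\}$$
has complexity $\sqrt R$ and best risk $\nu^2/2=\bL$. Given an output in $\cH'$, let $\hat h_n$ be the corresponding convex combination of the $h_\theta$. Since $\frac12(t+\nu)^2-\frac12\nu^2\ge\nu t$, the excess squared risk of the output is at least $\nu\lambda P|\hat h_n(x)-y|$. Now apply the bound from part (a) to the rule $\hat h_n$. \qed

\section{Implications}

\subsection{Margin Bounds}

Theorem~\ref{thm:upper} does not need convexity, so it applies to the cosine ramp of \cite[Section~5.1]{SST}. For $y\in\{\pm1\}$, this loss lies between $\ind\{yt\le0\}$ and $\ind\{yt<\gamma\}$, and has $D=O(1/\gamma)$ and $H=O(1/\gamma^2)$. Hence, for every class of complexity $\sqrt R$ and every margin $\gamma>0$, some rule satisfies
$$\sum_{n=N}^{N^2}\frac1{\sqrt n}\Big(\E\,P\{y\hat h_n(x)\le0\}-\inf_{h\in\cH}P\{yh(x)<\gamma\}\Big)_+\le\frac{C\sqrt R}{\gamma}+o(1)$$
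uniformly over distributions. The usual margin rate $\sqrt{R/n}/\gamma$ thus also improves by a factor of $\log n$ at most sample sizes.

\subsection{Low-Norm Linear Prediction}

Linear predictors in a Euclidean ball are as hard as any class at a given sample size \cite[Section~3]{SST}. They are strictly easier on a fixed distribution, where they cannot sustain the rate $1/(\sqrt n\log n)$.

\begin{theorem}\label{thm:linear}
Let $\cH=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$ on the unit ball of $\ell_2$, with the squared loss, $|y|\le1$ and $\bL>0$. A non-negative non-increasing sequence is persistent at level $\bL$ if and only if $\sum_na_n/\sqrt n<\infty$.
\end{theorem}
\begin{proof}
Suppose the sum is finite. Take the levels from the proof of Theorem~\ref{thm:lower}, with $\nu=\min\{1,\sqrt{2\bL}\}$, and put $t_j=\gamma_j\sqrt{d_j}$. By \eqref{eq:level}, after dropping finitely many levels we have $\sum t_j\le1$ and $\sum\gamma_j\le\nu/2$. For orthonormal vectors $e_{j,u}$, set
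$$x(s)=\sum_j\sqrt{t_j}\,e_{j,\,s\bmod d_j},\qquad w=\sum_{j,u}\frac{\gamma_j\omega_j(u)}{\sqrt{t_j}}\,e_{j,u}.$$
Both have squared norm $\sum t_j\le1$, and $\langle w,x(s)\rangle$ is the sum of the levels. The inputs do not depend on the signs, so Lemma~\ref{lem:decode} and \eqref{eq:all} hold without keys. Hence $a$ is persistent.

For the converse, let $\hat w$ minimize $\hL_n(w)+\frac\lambda2\|w\|^2$ over $\ell_2$, with $\lambda=n^{-1/2}$. For $\lambda n>32$, the stability argument of \cite[Section~4.3]{SST} gives $\E L(\hat w)\le(1-\frac{32}{\lambda n})^{-1}(L(w)+\frac\lambda2\|w\|^2)$ for every $w$. If $\inf_{\ell_2}L<L^*$, the excess risk is therefore eventually negative.

Otherwise some $w^*$ in the unit ball is a global minimizer. Let $\Sigma=Pxx^\top$ have eigenvalues $\mu_i$, and define
$$\hat\Sigma=P_nxx^\top,\quad T=\Sigma^{1/2}(\Sigma+\lambda)^{-1},\quad w_\lambda=(\Sigma+\lambda)^{-1}\Sigma w^*,\quad\zeta=(P_n-P)\,x(y-\langle w_\lambda,x\rangle).$$
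The excess risk is half the squared norm of
$$\Sigma^{1/2}(\hat w-w^*)=-\lambda Tw^*+T\zeta+T(\Sigma-\hat\Sigma)(\hat\Sigma+\lambda)^{-1}\zeta .$$
Let $V=P\|Tx\|^2=\sum_i\mu_i^2/(\mu_i+\lambda)^2$. Since $\|w_\lambda\|\le1$, we have $\E\|T\zeta\|^2\le4V/n$. A mean of $n$ i.i.d.\ centered Hilbert space vectors $U$ has fourth moment at most $3(\E\|U\|^2)^2/n^2+\E\|U\|^4/n^3$. With $\|T\|^2\le1/\lambda$, this gives
$$(\E\|\zeta\|^4)^{1/2}\le C\lambda^2,\qquad\big(\E\|T(\Sigma-\hat\Sigma)\|_{\rm HS}^4\big)^{1/2}\le C(V/n+n^{-3/2}).$$
By Cauchy--Schwarz, in the eigenbasis of $\Sigma$,
$$\eps_n\le C\sum_i\big((w_i^*)^2+\mu_i\big)\frac{\lambda^2\mu_i}{(\mu_i+\lambda)^2}+Cn^{-3/2}.$$
The fraction is at most $\min\{\mu_i,1/(n\mu_i)\}$, whose sum against $n^{-1/2}$ is at most an absolute constant. Since $\|w^*\|^2+\sum_i\mu_i\le2$, we get $\sum_n\eps_n/\sqrt n\le C$. In both cases, no sequence with a divergent sum is eventually below $\eps_n$.
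\end{proof}

The last bound is free of the dimension. It allows $\eps_n\ge\eta/\sqrt n$ only on ranges $[n_1,n_2]$ with $\log(n_2/n_1)\le C/\eta$. In this bounded setting, a long $1/\sqrt n$ regime like the one described in \cite[Section~5.2]{SST} is thus an envelope of many learning curves, and no single problem follows it.

\section{Discussion}

The quantity $\sqrt{HL^*R}$ acts as a budget. A distribution can spend it around one sample size, which gives the lower bound of \cite{SST}. It can also spread it over the dyadic scales between $N$ and $N^2$, which gives the rate $1/(\sqrt n\log n)$. For least squares on a Euclidean ball, the budget is available once. For a general class, it is renewed each time the sample size is squared.

The construction explains the squaring. With the squared loss, a level that is hard at sample size $n$ has about $\sqrt n$ signs, while its key must withstand $n$ examples. The key can only separate it from levels with more than $n$ signs, and these are hard at sample size $n^2$. With the absolute loss, the level already has about $n$ signs, so the budget is renewed whenever $n$ grows by a constant factor.

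Our characterization concerns large $n$ at a fixed $L^*>0$. We have not optimized the remainder in Theorem~\ref{thm:upper}, and the theorem does not improve the term $HR/n$ of \eqref{eq:sst}. It would be interesting to determine the joint constraint on both terms near $n=HR/L^*$, and to identify the classes for which the budget can be renewed.

\begin{thebibliography}{99}\small
\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J.~ACM}, 1997.
\bibitem{AL} A.~Antos and G.~Lugosi. Strong minimax lower bounds for learning. \emph{Machine Learning}, 1998.
\bibitem{Audibert} J.-Y.~Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{BHMVY} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel and A.~Yehudayoff. A theory of universal learning. \emph{STOC}, 2021.
\bibitem{BLZ} L.~Brown, M.~Low and L.~Zhao. Superefficiency in nonparametric function estimation. \emph{Ann.\ Statist.}, 1997.
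\bibitem{CD} A.~Caponnetto and E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found.\ Comput.\ Math.}, 2007.
\bibitem{Chatterjee} S.~Chatterjee. A simple invariance theorem. Preprint, 2005.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann.\ Statist.}, 2013.
\bibitem{GG} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HM} S.~Hanneke and S.~Moran. A theory of universal agnostic learning. Preprint, 2026.
\bibitem{HX} S.~Hanneke and M.~Xu. Universal rates of ERM for agnostic learning. \emph{COLT}, 2025.
\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J.~Combin.\ Theory A}, 1995.
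\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem{LCW} R.~Li, K.~Chen and T.~Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.
\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 2017.
\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Comm.\ ACM}, 1979.
\bibitem{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem{Zadik} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.
\end{thebibliography}

\appendix

\section{Covering Numbers, Empirical Norms and ERM}\label{app:tools}

\subsection{Comparing Empirical Norms}

By \cite{ABCH}, a $[-1,1]$-valued class has, on any $n$ points, a sup-norm cover of radius $\gamma\le1$ and logarithmic size at most $C(1+d)\log^2(2n/\gamma)$. Here $d$ is the largest number of points shattered with margin $\gamma/4$. Such points force $\Rad_d\ge\gamma/4$. A class of complexity $1$ therefore satisfies
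\begin{equation}\label{eq:cover}
\log\mathcal N_\infty(\gamma,n)\le C\gamma^{-2}\log^2(2n/\gamma).
\end{equation}
The next lemma is a two-sample variant of \cite[Theorem~1]{SST}.

\begin{lemma}\label{lem:norm}
Let $\cF$ have complexity $r$, and let $P_m$ and $P'_n$ come from independent samples of sizes $2\le m\le n$. Then
$$\E\sup_{f\in\cF}(P'_nf^2-16P_mf^2)_+\le\frac{Cr^2\log^3n}{m},\qquad\E\sup_{f\in\cF}(Pf^2-16P_mf^2)_+\le\frac{Cr^2\log^3m}{m}.$$
\end{lemma}
\begin{proof}
Take $r=1$. Condition on the pooled sample, so that the first sample is a uniform $m$-subset $S$ of the $m+n$ indices. Fix $\gamma\in[n^{-1/2},1]$ and a cover of radius $\gamma/4$. Consider the sets $A=\{i:|v_i|>3\gamma/4\}$ for $v$ in the cover, together with the empty set. Comparison with sampling with replacement \cite[Theorem~4]{Hoeffding} gives $\E e^{-|A\cap S|}\le\exp(-\frac{m|A|}{2(m+n)})$. Hence
$$Z_\gamma=\max_A\Big(\frac{m|A|}{2(m+n)}-|A\cap S|\Big)\ge0$$
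satisfies $\E Z_\gamma\le\log\E e^{Z_\gamma}\le C\gamma^{-2}\log^2n$. Each $f$ has a set $A$ with $\{|f|>\gamma\}\subseteq A\subseteq\{|f|>\gamma/2\}$. Thus
$$P'_n\{|f|>\gamma\}\le4P_m\{|f|>\gamma/2\}+4Z_\gamma/m .$$
Integrate against $2\gamma\,d\gamma$. The range $\gamma<n^{-1/2}$ adds at most $1/n$, and the first claim follows. The second follows from the case $n=m$ by Jensen's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:erm}}

For $\kappa=D$, both claims follow from symmetrization and contraction. Suppose then that $\phi$ is convex and $\kappa=\sqrt{HL^*}$.

Let $f^*$ minimize $L$ over the $L_2(P)$-closure of $\cF$, which is convex and bounded. We may take $|f^*|\le2$. It is an almost everywhere limit of functions in $\cF$, so $\hL_n(\hat f)\le\hL_n(f^*)+1/n$ almost surely. Put
$$\xi=\phi'(f^*(x),y),\qquad B_f=\phi(f(x),y)-\phi(f^*(x),y)-\xi\,(f(x)-f^*(x))\ge0 .$$
Optimality gives $P\xi(f-f^*)\ge0$ for $f\in\cF$. The self-bounding property $|\phi'|^2\le4H\phi$ \cite[Lemma~2.1]{SST} gives $P\xi^2\le4\kappa^2$.

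Let $U=\sup_f(P-P_n)\,\xi(f-f^*)$. We claim that $\E U\le Cr\kappa/\sqrt n$. By symmetrization, it suffices to show that for fixed points and weights
$$\E_\sigma\sup_f\Big|\sum_i\sigma_i\xi_if(x_i)\Big|\le2r\Big(\sum_i\xi_i^2\Big)^{1/2}.$$
Scale so that $\sum\xi_i^2=n$, and repeat $x_i$ exactly $\lceil\xi_i^2\rceil$ times, for at most $2n$ points in total. The sum of the signs attached to $x_i$ is symmetric, and by Khintchine's inequality its expected magnitude is at least $|\xi_i|/\sqrt2$. Jensen's inequality and contraction then bound the left side by $\sqrt2\cdot r\sqrt{2n}$, as required.

Since $B_f\ge0$, we have $\hL_n(f^*)-\hL_n(f)\le-P_n\xi(f-f^*)\le U$. This gives the first claim.

As a function of the value $f(x)$, the remainder $B_f$ is non-negative and $1$-smooth. By the self-bounding property its square root is $1$-Lipschitz, and it is at most $2$ at zero. So $\{\sqrt{B_f}\}$ has complexity $2r+2$. Lemma~\ref{lem:norm} gives $PB_f\le16P_nB_f+Z$ for all $f$, where $\E Z\le Cr^2\log^3n/n$. Therefore
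$$L(\hat f)-L(f^*)\le16\big(P\xi(\hat f-f^*)+P_nB_{\hat f}\big)+Z\le16(U+1/n)+Z,$$
which gives the second claim. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We first prove the comparison between sample sizes for a general tree.

\begin{lemma}\label{lem:tree}
Consider a rooted tree with all leaves at depth $K$ and at most $\exp(\ell4^k)$ nodes at depth $k$, where $\ell\ge1$. For $z$ indexed by the non-root nodes and arbitrary constants $u_g$, let
$$F(z)=\max_{\text{leaves }g}\Big(u_g+\sum_{v\text{ on the path to }g}z_v\Big).$$
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ centered vectors with $|\zeta_i(v)|\le4\cdot2^{-k}$ at depth $k$, and let $S_n=n^{-1/2}\sum_{i\le n}\zeta_i$. Then
$$|\E F(S_n)-\E F(S_{4n})|\le CK\ell\,(2^K/\sqrt n)^{1/3}.$$
\end{lemma}
\begin{proof}
Let $\Lambda=(\sqrt n/2^K)^{1/3}$ and $\beta_k=\Lambda4^k$. At a leaf put $\Psi_g=z_g+u_g$. At a node $v$ of depth $k-1$ put
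$$\Psi_v=z_v+\beta_k^{-1}\log\sum_{w\text{ child of }v}e^{\beta_k\Psi_w},$$
with $z_{\rm root}=0$. Then $0\le\Psi_{\rm root}-F\le\sum_k\ell4^k/\beta_k=K\ell/\Lambda$.

Differentiate in a direction $a$ with $|a_v|\le8\cdot2^{-k}$ at depth $k$. Write $\langle\cdot\rangle$ for the average over the children of $v$ with weights proportional to $e^{\beta_k\Psi_w}$, and let $Y_w=\Psi_w'-\langle\Psi_w'\rangle$. Then
$$\Psi_v'=a_v+\langle\Psi_w'\rangle,\qquad\Psi_v''=\langle\Psi_w''\rangle+\beta_k\langle Y_w^2\rangle,\qquad\Psi_v'''=\langle\Psi_w'''\rangle+3\beta_k\langle Y_w\Psi_w''\rangle+\beta_k^2\langle Y_w^3\rangle .$$
The first identity gives $|\Psi_w'|\le16\cdot2^{-k}$ at depth $k$. In the second, each depth adds at most $C\Lambda$, so $|\Psi''|\le CK\Lambda$ at all nodes. In the third, depth $k$ adds at most $CK\Lambda^22^k$. Thus $|\Psi_{\rm root}'''|\le CK\Lambda^22^K$ everywhere.

Now $S_{4n}$ has the law of $n^{-1/2}\sum_{i\le n}\zeta_i'$, where each $\zeta_i'$ is half the sum of four fresh copies of $\zeta_1$. The vectors $\zeta_i$ and $\zeta_i'$ have the same mean and covariance, and both are directions of the above kind. Replace one by the other for each $i$ in turn, and expand to third order. The expectation of $\Psi_{\rm root}$ changes in total by at most $n\cdot CK\Lambda^22^Kn^{-3/2}=CK/\Lambda$.
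\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:key}]
We follow the outline in Section~\ref{sec:upper}.

\textbf{Reducing to a comparison of maxima.}
Put $f_g=\phi(g(x),y)-\phi(0,y)$ and $\Delta_g=L(g)-L_\cG$, and define
$$M_n(s)=\E\max_{g\in\cG}\big[\sqrt n\,(P-P_n)f_g-s\Delta_g\big].$$
At $s=\sqrt n$, the bracket is $\sqrt n(L_\cG-\hL_n(g))$ plus a centered term that does not depend on $g$. Hence $M_n(\sqrt n)=\Phi_n$, and the maximum is attained at $\hat g_n$. Evaluating the bracket of $M_{4n}(\sqrt n)$ at $\hat g_{4n}$ gives
$$M_{4n}(\sqrt n)\ge\Phi_{4n}+\sqrt n\,\E\Delta_{\hat g_{4n}} .$$
It remains to show that $|M_{4n}(s)-M_n(s)|=\tO(m^{-1/24})$ for every $s$.

\textbf{Building and clipping the tree.}
Let $\cG_0=\{0\}$ and $\cG_K=\cG$. For $0<k<K$, let $\cG_k$ be a maximal $2^{-k}$-separated subset of $\cH$ on the pilot sample. By \eqref{eq:cover}, $\log|\cG_k|\le\ell4^k$ with $\ell=C\log^2m$. Give each $g\in\cG_k$ a parent $g'\in\cG_{k-1}$ within $2^{1-k}$ of it on the pilot sample, and keep only the elements of $\cG_K$ and their ancestors. For a leaf, $f_g$ is the sum of the increments along its path.

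Split the increment at a node $g$ of depth $k$ as
$$f_g-f_{g'}=a_g+r_g,\qquad a_g=\clip_{2^{1-k}}(f_g-f_{g'}).$$
The loss is $1$-Lipschitz on $[-2,2]$, so $|r_g|\le(|g-g'|-2^{1-k})_+$. This upper bound vanishes on the pilot sample. It also belongs to the fixed class $\{(|h-h'|-2^{1-k})_+:h,h'\in\cH\cup\{0\}\}$, which has complexity $4$. Lemma~\ref{lem:norm} therefore gives $\E\max_gP_nr_g^2=\tO(1/m)$ at each depth. By symmetrization and the finite class bound, applied conditionally on the pilot sample,
$$\E\max_g\sqrt n\,|(P-P_n)r_g|\le C\sqrt{\ell4^k}\ \E\max_g(P_nr_g^2)^{1/2}=\tO(2^k/\sqrt m).$$
The same holds with $4n$ in place of $n$. Dropping all the $r_g$, while keeping the shifts $\Delta_g$, thus changes $M_n(s)$ and $M_{4n}(s)$ by $\tO(2^K/\sqrt m)=\tO(m^{-1/8})$.

\textbf{Exchanging the examples.}
Condition on the pilot sample. Apply Lemma~\ref{lem:tree} with $\zeta_i(g)=Pa_g-a_g(x_i,y_i)$ and $u_g=-s\Delta_g$. Since $2^K\le2m^{3/8}$ and $n\ge m$, the expectations of the two clipped maxima differ by $\tO(m^{-1/24})$.
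\end{proof}

\section{Proof of Lemma~\ref{lem:splice}}\label{app:splice}

The class is a sum of three classes, one for each residue of $b$ modulo $3$. Consider one of them and renumber its blocks consecutively. With $\Gamma_b=\sum_{i\ge b}\|\cF_i\|_\infty$, condition \eqref{eq:cond} gives
$$\Gamma_{b+1}\le k_b^{-1/2}\le2^{-b},\qquad\sum_b\Gamma_b\le3 .$$
The series defining the hypotheses converges uniformly. So it suffices to bound the class truncated after $B$ blocks, uniformly in $B$. Let $\cT_{B+1}=\{0\}$ and
$$\cT_b=\big\{f_p(s)+\ind\{v_b=p(s)\}\,g(x):\ p\text{ a key for block }b,\ g\in\cT_{b+1}\big\},$$
and put $W_b=\sup_n\sqrt n\,\Rad_n(\cT_b)$. We will show that
\begin{equation}\label{eq:rec}
W_b\le\max\{W_{b+1},\ C_1+W_{b+1}/2\}+C\Gamma_b
\end{equation}
for an absolute constant $C_1$. This implies $\max\{W_b,2C_1\}\le\max\{W_{b+1},2C_1\}+C\Gamma_b$. Hence $W_1\le2C_1+3C$, which proves the lemma.

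Fix $x_1,\dots,x_n$, and write $k=k_b$, $\mu=1/80$ and $Z(\cT)=n^{-1/2}\sup_{h\in\cT}|\sum_i\sigma_ih(x_i)|$. Group the indices by the value of the pair $(s,v_b)$. Call a group \emph{heavy} if it has more than $\mu^2n/(2k)$ indices, and \emph{light} otherwise. Let $A_p$ be the union of the light groups with $v_b=p(s)$. Call a key $p$ \emph{popular} if $|A_p|>\mu n$.

\textbf{Popular keys.}
Distinct keys agree on at most $k$ values of $s$, so $|A_p\cap A_{p'}|\le\mu^2n/2$. If there were $2/\mu$ popular keys, their sets would cover more than $2n-n=n$ indices by inclusion--exclusion. So there are fewer than $160$. For each popular key, $f_p$ is a fixed function and the indicator selects a fixed subsample. The corresponding subclass of $\cT_b$ therefore has $\E Z\le\Gamma_b+W_{b+1}$.

All the other keys form one further subclass. The terms $f_p$ contribute at most $1$ to its $\E Z$. We bound the contribution of $\ind\{v_b=p(s)\}g$ separately on the heavy and light groups. For a set $I$ of indices, put $Y_I=\sup_{g\in\cT_{b+1}}|\sum_{i\in I}\sigma_ig(x_i)|$.

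\textbf{Other keys, heavy groups.}
On a group $I$ the coordinate $s$ is constant. The term of $g$ from block $j>b$ is then a number of magnitude at most $\|\cF_j\|_\infty$, times the indicator of at most one part of a fixed partition of $I$, namely the partition by $(v_{b+1},\dots,v_{j-1})$. The largest magnitude of a sum of signs over one part has expectation at most $\sqrt{|I|}$, by bounding its square by the sum of the squares. Thus $\E Y_I\le\Gamma_{b+1}\sqrt{|I|}$. There are at most $2k/\mu^2$ heavy groups. By Cauchy--Schwarz, they contribute at most $\Gamma_{b+1}\sqrt{2k}/\mu\le C$ to $\E Z$.

\textbf{Other keys, light groups.}
Here $|A_p|\le\mu n$. These sets have VC dimension at most $k+1$, since a key is determined by $k+1$ of its values. By Haussler's bound \cite{Haussler}, a family of subsets of $[n]$ with VC dimension $d$ can be approximated to within $\eta n$ in symmetric difference by $e(d+1)(2e/\eta)^d$ of its members. Put $A^0=\emptyset$, and for $r\ge1$ approximate $A=A_p$ by a set $A^r$ at accuracy $\eta=4^{-r}\mu$. Then
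$$\ind_A=\sum_{r\ge1}\big(\ind_{A^r\setminus A^{r-1}}-\ind_{A^{r-1}\setminus A^r}\big),$$
with finitely many non-zero terms. The sets in term $r$ have size at most $5\cdot4^{-r}\mu n$ and range over at most $e^{Ckr}$ possibilities.

For a fixed set $I$, we have $\E Y_I\le W_{b+1}\sqrt{|I|}$. By the bounded differences inequality, $Y_I$ is sub-Gaussian about its mean with variance proxy $\Gamma_{b+1}^2|I|$. The light groups therefore contribute at most
$$2\sum_{r\ge1}\sqrt{5\mu}\;2^{-r}\big(W_{b+1}+C\Gamma_{b+1}\sqrt{kr}\big)\le W_{b+1}/2+C .$$
In total, the subclass of the other keys has $\E Z\le C_1+W_{b+1}/2$.

\textbf{Combining the subclasses.}
We have split $\cT_b$ into at most $160$ subclasses. For each of them, $Z$ is sub-Gaussian about its mean with variance proxy $\Gamma_b^2$. So $\E Z(\cT_b)$ exceeds the largest of their means by at most $C\Gamma_b$. This proves \eqref{eq:rec}. \qed

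\end{document}
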